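\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib, amsfonts, amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\VV}{\mathrm{var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PA}{\mathrm{pa}}
\newcommand{\AN}{\mathrm{an}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\G}{\mathcal{G}}

\title{On Identifiability with Equal Error Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An acyclic linear structural equation model with a common error variance
is known to be determined by its covariance matrix. We derive this theorem
from a single variance computation, made at the first equation in which two
competing models differ. The proof needs no conditioning, no determinants
and no recursion over smaller models. We also give a short proof of the
sample size bounds of Chen, Drton and Wang for estimating a causal ordering.
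\end{abstract}

\maketitle

\section{Introduction}

In a linear structural equation model, every coordinate of a random vector
$X=(X_1,\dots,X_p)$ is a linear function of other coordinates plus an error
term. Different systems of equations can produce the same covariance matrix.
This cannot happen when the systems are acyclic and the errors within each
system share one variance, as \citet{Peters2014} proved for Gaussian errors
and \citet{Loh2014} proved in general. This note treats the result in the
form given in Theorem~1 of \citet{Chen2019}.

The simplest complete proofs known to us are recursive. \citet{Chen2019}
recognize a source by its minimal variance, show that conditioning on it
leaves a model of the same kind, apply induction, and then recover the
deleted coefficients by regression. \citet{Ghoshal2018} proceed in the same
way with sinks and the precision matrix. See \citet{Ni2026} for a recent
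review. A second route, due to \citet{Loh2014}, shows that the true
coefficients uniquely minimize the sum of the residual variances. Minimality
follows quickly from a determinant and the inequality of arithmetic and
geometric means \citep{Chang2025,Chaudhuri2025}, but identifiability rests on
uniqueness of the minimizer, which takes a further argument.

We show that it is enough to look at one equation. Read two competing
systems in a causal ordering of the second, and stop where they first differ.
At that node the second system has the strictly larger error variance. By
symmetry, each of the two variances exceeds the other, which is absurd.

The plan of setting aside what two models share and then deriving conflicting
variances is that of \citet{Peters2014}, who build on \citet{Peters2011}. They
remove common sinks and locate a reversed edge through a case analysis based
on $d$-separation. The variance decomposition we use is the usual one from
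least squares. Our contribution is the choice of the equation to which it is
applied, which removes both the case analysis and the recursion.

The proof is given in full in Section~\ref{sec:ident}.
Section~\ref{sec:estimation} is independent of it and treats the two
finite-sample theorems of \citet{Chen2019}, whose numbering we keep.

\section{Linear Structural Equation Models and Their Graphs}

We use the notation of \citet{Chen2019}. For a real $p\times p$ matrix
$B=(\beta_{jk})$ with zero diagonal, $X\sim(B,\sigma^2)$ means that
\begin{equation}\label{eq:SEM}
X=BX+\varepsilon,
\end{equation}
where $\varepsilon_1,\dots,\varepsilon_p$ are independent with mean zero and
variance $\sigma^2>0$. The graph $\G(B)$ on $V=\{1,\dots,p\}$ has an edge
$k\to j$ when $\beta_{jk}\neq0$, in which case $k$ belongs to the set $\PA(j)$
of parents of $j$. If a directed path, possibly of length zero, leads from
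$j$ to $k$, then $k$ is a descendant of $j$ and we write $j\in\AN(k)$. A set
of nodes is ancestral if no edge enters it from outside.

Suppose $\G(B)$ is acyclic. Then it has a topological ordering, that is, a
labelling of the nodes that makes $B$ strictly lower triangular. Solving the
equations in this order gives
\begin{equation}\label{eq:solve}
X_k=\varepsilon_k+\sum_{j\in\AN(k)\setminus\{k\}}\pi_{kj}\varepsilon_j
\end{equation}
for some numbers $\pi_{kj}$. So $X_k$ is uncorrelated with $\varepsilon_j$
unless $k$ is a descendant of $j$. Moreover, $I-B$ is invertible, so the
covariance matrix
\begin{equation}\label{eq:Sigma}
\Sigma=\VV(X)=\sigma^2(I-B)^{-1}(I-B)^{-T}
\end{equation}
is positive definite.

\section{Identifiability by Comparing One Equation}
\label{sec:ident}

The theorem assumes neither Gaussian errors nor faithfulness, and the two
error variances are not assumed to agree.

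\begin{theorem}\label{thm:ident}
Suppose $X\sim(B_X,\sigma_X^2)$ and $Y\sim(B_Y,\sigma_Y^2)$ have acyclic
graphs and the same covariance matrix $\Sigma$. Then $B_X=B_Y$,
$\G(B_X)=\G(B_Y)$ and $\sigma_X^2=\sigma_Y^2$.
\end{theorem}

\begin{proof}
Suppose $B_X\neq B_Y$. Label the nodes so that $B_Y$ is strictly lower
triangular, and let $j$ be the first row in which the two matrices differ.
Write $a^T$ for this row of $B_X$ and $b^T$ for this row of $B_Y$, so that
$X_j=a^TX+\varepsilon_j$.

The earlier rows agree, so no edge of $\G(B_X)$ enters $\{1,\dots,j-1\}$ from
outside. Hence no node in this set is a descendant of $j$ in $\G(B_X)$. By
acyclicity, neither is any parent of $j$. These nodes cover the supports of
$b$ and $a$, so $(a-b)^TX$ is uncorrelated with $\varepsilon_j$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
\sigma_Y^2=\VV(Y_j-b^TY)=\VV(X_j-b^TX)
&=\VV\{\varepsilon_j+(a-b)^TX\}\\
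&=\sigma_X^2+(a-b)^T\Sigma(a-b)\;>\;\sigma_X^2.
\end{aligned}
\end{equation}
Exchanging $X$ and $Y$ gives $\sigma_X^2>\sigma_Y^2$, a contradiction. Thus
$B_X=B_Y$, the graphs coincide, and \eqref{eq:Sigma} yields
$\sigma_X^2=\sigma_Y^2$.
\end{proof}

None of the three steps of the recursive proofs appears here. Sources and
sinks need not be recognized, because the competing model supplies the
ordering. No reduced model has to be constructed, because no variable is
removed. No coefficients have to be recovered afterwards, because
\eqref{eq:key} detects a wrong edge weight just as it detects a wrong edge.

\section{Guarantees for Top-down Estimation}
\label{sec:estimation}

\subsection{Low-dimensional Problems}

Let $\hat\Sigma=n^{-1}\sum_{i=1}^nX^{(i)}X^{(i)T}$ be computed from $n$
independent copies of $X\sim(B,\sigma^2)$. The top-down algorithm of
\citet{Chen2019} starts from an empty list $\Theta$ and, $p$ times, appends a
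node $j\notin\Theta$ that minimizes a criterion. In low dimensions the
criterion is the least squares residual variance
\[
f_1(\hat\Sigma,\Theta,j)
=\min_{\supp(b)\subseteq\Theta}(e_j-b)^T\hat\Sigma(e_j-b),
\]
where $e_j$ is the $j$th unit vector. It equals
$\hat\Sigma_{j,j}-\hat\Sigma_{j,\Theta}\hat\Sigma_{\Theta,\Theta}^{-1}
\hat\Sigma_{\Theta,j}$ whenever the inverse exists.

Call a variable $Z$ sub-Gaussian with parameter $\gamma$ if
$\EE(e^{sZ})\le e^{\gamma^2s^2/2}$ for all real $s$. Throughout this section,
every $\varepsilon_j$ has this property and $\G(B)$ is acyclic. We may assume
$B\neq0$, since otherwise every ordering is topological. Let $\zeta$ be the
smallest nonzero value of $\beta_{jk}^2$. For $\epsilon\in(0,1)$ and
$\lambda>0$, put
\[
K=128\left(1+4\frac{\gamma^2}{\sigma^2}\right)^2
\Big(\max_{j\in V}\Sigma_{j,j}\Big)^2,
\qquad
N=K\left(\frac{\zeta\lambda+2\sigma^2}{\zeta\lambda^2}\right)^2
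\log\frac{2p(p+1)}{\epsilon}.
\]

\begin{theorem}\label{thm:low}
Let $\lambda$ be the smallest eigenvalue of $\Sigma$. If $n>p^2N$, then with
probability at least $1-\epsilon$ the algorithm with criterion $f_1$ returns a
topological ordering of $\G(B)$.
\end{theorem}

This is the case $q=p-1$ of Theorem~\ref{thm:high} below.

\subsection{High-dimensional Problems}

When no node has more than $q\le p-1$ parents, the regressions may be limited
to $q$ predictors:
\[
f_2(\hat\Sigma,\Theta,j)
=\min_{C\subseteq\Theta,\,|C|\le q}f_1(\hat\Sigma,C,j).
\]
Once $|\Theta|\ge q$, requiring $|C|=q$ as in \citet{Chen2019} gives the same
value. The next lemma is a form of their variance gap. We use their device of
picking a last parent, and read off two coefficients in place of conditioning.

\begin{lemma}\label{lem:gap}
Let $\Theta$ be ancestral, and let $j\notin\Theta$ have a parent outside
$\Theta$. Then $\VV(X_j-b^TX)\ge\sigma^2(1+\zeta)$ whenever
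$\supp(b)\subseteq\Theta$.
\end{lemma}

\begin{proof}
Let $\ell$ be the last node of $\PA(j)\setminus\Theta$ in a topological
ordering. The set $\Theta\cup\PA(j)$ contains no descendant of $j$, and no
descendant of $\ell$ other than $\ell$. When
$X_j-b^TX=\varepsilon_j+\sum_k(\beta_{jk}-b_k)X_k$ is expanded by
\eqref{eq:solve}, the coefficient of $\varepsilon_j$ is therefore $1$ and that
of $\varepsilon_\ell$ is $\beta_{j\ell}$. So the variance is at least
$\sigma^2(1+\beta_{j\ell}^2)$.
\end{proof}

\begin{theorem}\label{thm:high}
Suppose each node has at most $q$ parents, and let $\lambda>0$ be a lower
bound on the eigenvalues of all principal submatrices of $\Sigma$ of order
$q+1$. If $n>(q+1)^2N$, then with probability at least $1-\epsilon$ the
algorithm with criterion $f_2$ returns a topological ordering of $\G(B)$.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. It starts from the same
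concentration inequality as that of \citet{Chen2019}, but needs no
perturbation bound for matrix inverses, because a relative error bound for a
quadratic form passes directly to its minimum. It also avoids a step in the
appendix of their arXiv version, where the difference
$1/\sigma^2-1/\{\sigma^2(1+\zeta)\}$ is bounded below by $\zeta/\sigma^2$
although it equals $\zeta/\{\sigma^2(1+\zeta)\}$. The sample sizes above are
exactly those they state.

\section{Discussion}

The proof of Theorem~\ref{thm:ident} uses independence of the errors only
through their being uncorrelated. If the error variances vary from node to
node, then \eqref{eq:key} still compares the two error variances at node $j$.
So, of two distinct acyclic models with the same covariance matrix, each has
the strictly larger error variance at some node. In particular, their vectors
of error variances cannot be proportional, which gives identifiability when
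the variances are known up to a common factor.

These extensions also follow from the theorem of \citet{Loh2014} on weighted
sums of residual variances. That theorem is stronger, and we do not reprove
it. For identifiability, a single residual suffices.

\appendix

\section{Proof of Theorems~\ref{thm:low} and~\ref{thm:high}}
\label{sec:proof}

We quote one standard tail bound.

\begin{lemma}[{\citealp[Lemma~1]{Ravikumar2011}}]\label{lem:tail}
Let $X$ have mean zero and covariance matrix $\Sigma$, and suppose each
$X_j/\Sigma_{j,j}^{1/2}$ is sub-Gaussian with parameter $\kappa$. Put
$M=\max_j\Sigma_{j,j}$. Then for all $j,k$ and $0<t<8(1+4\kappa^2)M$,
\[
\PP\big(|\hat\Sigma_{j,k}-\Sigma_{j,k}|>t\big)
\le4\exp\left\{-\frac{nt^2}{128(1+4\kappa^2)^2M^2}\right\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
By \eqref{eq:solve} and independence of the errors, Lemma~\ref{lem:tail}
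applies with $\kappa=\gamma/\sigma$. Define $t>0$ by
$nt^2=K\log\{2p(p+1)/\epsilon\}$. The assumption on $n$ says that
\[
(q+1)t<\frac{\zeta\lambda^2}{\zeta\lambda+2\sigma^2}.
\]
A node without parents has variance $\sigma^2$, so $\lambda\le\sigma^2\le M$.
Hence $(q+1)t<\rho\lambda$ for $\rho=\zeta/(2+\zeta)$, and $t$ lies in the
range allowed by the lemma. By a union bound over $p(p+1)/2$ entries, with
probability at least $1-\epsilon$ all entries of $\hat\Sigma-\Sigma$ are at
most $t$ in absolute value. On this event, every $v\neq0$ with at most $q+1$
nonzero entries satisfies
\begin{equation}\label{eq:relative}
|v^T\hat\Sigma v-v^T\Sigma v|\le t\|v\|_1^2\le(q+1)t\|v\|_2^2
<\rho\,v^T\Sigma v.
\end{equation}

Suppose the current list $\Theta\neq V$ is ancestral, as the empty list is,
and let $j\notin\Theta$. If $\PA(j)\subseteq\Theta$, take $b^T$ to be the
$j$th row of $B$ and $v=e_j-b$ in \eqref{eq:relative}. This gives
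\[
f_2(\hat\Sigma,\Theta,j)<(1+\rho)\sigma^2.
\]
If $\PA(j)\not\subseteq\Theta$, then \eqref{eq:relative} and
Lemma~\ref{lem:gap} give
\[
f_2(\hat\Sigma,\Theta,j)\ge(1-\rho)(1+\zeta)\sigma^2=(1+\rho)\sigma^2.
\]
A node of the first kind exists, namely the first node outside $\Theta$ in a
topological ordering. So the algorithm appends a node whose parents are all
listed, and the list remains ancestral. The final list is therefore a
topological ordering.
\end{proof}

For $q=p-1$ the bound on the number of parents always holds and $f_2=f_1$,
which proves Theorem~\ref{thm:low}.

\end{document}
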